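\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Mn}{${\rm M}^{\natural}$}
\newcommand{\cP}{{\cal P}}
\newcommand{\cI}{{\cal I}}
\newcommand{\dn}{{\downarrow}}

\title{A Logarithmic Slope is Necessary and Sufficient for\\
Representing Poset Ideals by an \Mn-Concave Set Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fujii and Kijima showed that the ideals of any finite poset are the minimizers of an \Mn-concave set function.
We ask how steep such a function must be, if it is zero on the ideals and at least one elsewhere.
For submodular functions, marginal values in $[-1,1]$ always suffice.
For \Mn-concave functions, we find the exact answer: marginal values in $[-l,k]$ suffice for all posets of height at most $h$ if and only if $h\le\binom{k+l}{k}$, the number in the cups--caps theorem of Erd\H{o}s and Szekeres.
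Thus the optimal Lipschitz constant is $(\frac12+o(1))\log_2h$.
The same kind of construction reproduces the near-minimizers of an arbitrary submodular function.
Every nonnegative submodular function on $n$ elements, monotone or not, is within a factor $O(n\log n)$ of an \Mn-concave function, and a factor $n-1$ is sometimes necessary.

\bigskip\noindent
{\bf Keywords:} \Mn-concave, gross substitutes, submodular, distributive lattice, cups--caps theorem
\end{abstract}

\section{Introduction}
\subsection{Poset ideals are the minimizers of an \Mn-concave function}
Let $N$ be a set of $n$ elements. We write $X+i$ for $X\cup\{i\}$ and $X-i$ for $X\setminus\{i\}$.
The {\em marginal values} of $f\colon2^N\to\mathbb R$ are the numbers $f(X+i)-f(X)$ with $i\notin X$.
The function is {\em submodular} if $f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$ for all $X,Y$.
In that case
\begin{equation}\label{eq:marg}
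f(N)-f(N-i)\le f(X+i)-f(X)\le f(\{i\})-f(\emptyset)\qquad(i\notin X).
\end{equation}
If $f$ is also nonnegative, then
\begin{equation}\label{eq:subadd}
\max\{f(X\cup Y),\,f(X\cap Y)\}\le f(X)+f(Y).
\end{equation}

A function $g\colon2^N\to\mathbb R$ is {\em \Mn-concave} if, whenever $i\in X\setminus Y$, the sum $g(X)+g(Y)$ is at most $g(X-i)+g(Y+i)$, or at most $g(X-i+j)+g(Y+i-j)$ for some $j\in Y\setminus X$.
These functions are known as gross substitutes in economics, and they are submodular~\cite{Murota}.
Taking $X=T+x+y$ and $Y=T+z$ for distinct $x,y,z\notin T$, we see that each of the three numbers
\begin{equation}\label{eq:three}
g(T+x+y)+g(T+z),\quad g(T+x+z)+g(T+y),\quad g(T+y+z)+g(T+x)
\end{equation}
is at most the maximum of the other two.

Let $\cP=(N,\preccurlyeq)$ be a poset, and put $\dn x=\{y:y\preccurlyeq x\}$.
An {\em ideal} is a set $I$ with $\dn x\subseteq I$ for all $x\in I$.
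The ideals form a distributive lattice $\cI(\cP)$, and every finite distributive lattice arises in this way.
The {\em height} of $\cP$ is the largest number of elements in a chain.
We say that $g\colon2^N\to\mathbb R$ {\em represents} $\cP$ if
\[
g(X)=0\quad\text{for }X\in\cI(\cP),\qquad g(X)\ge1\quad\text{for }X\notin\cI(\cP).
\]

\begin{theorem}[Fujii and Kijima \cite{FK}]\label{thm:FK}
Every finite poset is represented by an integer-valued \Mn-concave function.
\end{theorem}

\subsection{\Mn-concavity has a price away from the minimizers}
By Theorem~\ref{thm:FK}, the lattice of minimizers does not distinguish \Mn-concavity from submodularity.
The values next to the minimizers do.
Among submodular functions, $\cP$ is represented by the Hamming distance
\[
d_\cP(X)=\min\{|X\triangle I|:I\in\cI(\cP)\},
\]
whose marginal values lie in $[-1,1]$.
It is submodular because $|X\triangle I|+|Y\triangle J|\ge|(X\cup Y)\triangle(I\cup J)|+|(X\cap Y)\triangle(I\cap J)|$.
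On the other hand, if an \Mn-concave $g$ represents the chain $1\prec2\prec3$, then \eqref{eq:three} gives
\[
\max\{g(\{3\}),\,g(\{2,3\})\}\ge g(\{2\})+g(\{1,3\})\ge2,
\]
so some marginal value has absolute value at least $2$.
For a poset of height $h$, each of the \Mn-concave functions in~\cite{FK} has a marginal value of absolute value $h-1$.
This leads to our question.
\begin{quote}
How steep must an \Mn-concave function be in order to represent a poset?
More generally, how closely can it follow a given submodular function with the same minimizers?
\end{quote}
The following observation limits what we can expect in general. It extends the three-element example of~\cite{FK}.

\begin{proposition}\label{prop:star}
For $n\ge2$, there is a submodular function $f$ representing a poset of height two such that any \Mn-concave $g$ with $f\le g\le\alpha f$ has $\alpha\ge n-1$.
\end{proposition}
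\begin{proof}
Place one element $x$ above the antichain $N-x$.
Let $f(X)=|N\setminus X|$ if $x\in X$, and $f(X)=0$ otherwise. This is the cut function of a directed star, so it is submodular.
Since $g$ vanishes on the subsets of $N-x$, \eqref{eq:three} gives $g(T+x)\le\max\{g(T+x+y),g(T+x+z)\}$ for distinct $x,y,z\notin T$.
Iterating, we obtain $n-1\le g(\{x\})\le\max_{y\ne x}g(N-y)\le\alpha$.
\end{proof}

Section~\ref{sec:slope} answers the first question exactly in terms of the height.
Section~\ref{sec:approx} answers the second up to a logarithmic factor, and up to a constant factor for bounded height.

Besides~\cite{FK}, the closest earlier work concerns pointwise approximation.
Dobzinski, Feige, Feldman and Paes Leme~\cite{DFFP} showed that gross substitutes approximate {\em monotone} submodular functions within a factor $\tilde O(\sqrt n)$, and that $\Omega(\log n/\log\log n)$ is necessary.
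That setting does not cover ours, since making $f$ monotone by adding a modular function does not preserve multiplicative errors.
Devanur, Dughmi, Schwartz, Sharma and Singh~\cite{DDSSS} approximated any nonnegative submodular $f$ with $f(\emptyset)=f(N)=0$ by a directed cut function within a factor $n^2/4$, which is optimal for cut functions.
Cut functions are generally not \Mn-concave, as Proposition~\ref{prop:star} illustrates.
We know of no earlier bound for approximating all nonnegative submodular functions by \Mn-concave ones.

\section{The optimal slope of an \Mn-concave representation}\label{sec:slope}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $h,k,l$ be positive integers.
\begin{enumerate}
\item[(i)] If $h\le\binom{k+l}{k}$, then every finite poset $\cP$ of height at most $h$ is represented by an integer-valued \Mn-concave function $g\ge d_\cP$ whose marginal values lie in $[-l,k]$.
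\item[(ii)] If $h>\binom{k+l}{k}$, then there is a poset of height at most $h$, with $h^{O((k+l)^2)}$ elements, such that every real-valued \Mn-concave function representing it has a marginal value that is at least $k+1$ or at most $-(l+1)$.
\end{enumerate}
\end{theorem}

The function $f_0$ of~\cite{FK} has marginal values in $[-(h-1),1]$, so it lies at the end $k=1$ of this trade-off.
Both parts of the proof follow the recursion of the cups--caps theorem of Erd\H{o}s and Szekeres~\cite{ES}; see also its version for edge-weighted tournaments by Chv\'atal and Koml\'os~\cite{CK}.
We need one known fact, on induction through a bipartite graph. Here $\partial M$ is the set of vertices covered by a matching $M$.

\begin{proposition}[{see \cite[Section 9.6]{Murota}}]\label{prop:induction}
Let $(U,V;E)$ be a bipartite graph with real edge weights $w$ that has a matching covering $U$, and let $g'\colon2^V\to\mathbb R$ be \Mn-concave. Then
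\[
g(X)=\max\{w(M)+g'(\partial M\cap V):M\text{ is a matching with }\partial M\cap U=X\}
\]
is \Mn-concave on $2^U$.
\end{proposition}

\subsection{An \Mn-concave function defined by moving tokens}\label{sec:token}
An {\em arc} is an ordered pair $(i,j)$ of distinct elements of $N$, with {\em tail} $i$ and {\em head} $j$.
It {\em leaves} a set $Y$ if $i\in Y$ and $j\notin Y$.
A {\em layer} is a set of arcs in which no element is both a tail and a head, together with a weight $\theta>0$.

Think of $Y\subseteq N$ as the set of positions occupied by tokens.
A {\em move} from $Y$ in a layer chooses a possibly empty set $M$ of pairwise disjoint arcs of the layer that leave $Y$.
It shifts the tokens from the tails of $M$ to the heads, and gains $\theta|M|$.
The {\em gain function} of a finite sequence of layers assigns to $X$ the maximum total gain obtained by starting from $X$ and making one move in each layer, in the given order.

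\begin{lemma}\label{lem:gain}
The gain function $g$ is nonnegative and \Mn-concave.
If pairwise disjoint arcs $e_1,\dots,e_m$ leave $X$, and $e_t$ belongs to a layer of weight $\theta_t$, then $g(X)\ge\sum_t\theta_t$.
\end{lemma}
\begin{proof}
We use induction on the number of layers. With no layers, $g=0$.
Otherwise, let $g'$ be the gain function of the sequence without its first layer, whose weight is $\theta$.
Take two copies $U=\{u_i\}$ and $V=\{v_i\}$ of $N$.
Join $u_i$ to $v_i$ with weight $0$, and join $u_i$ to $v_j$ with weight $\theta$ for each arc $(i,j)$ of the first layer.

Consider a matching that covers exactly the copy of $X$ in $U$ and uses an edge $u_iv_j$ with $i\ne j$.
As $j$ is not a tail, $v_j$ is the only neighbor of $u_j$, and hence $j\notin X$.
Such matchings therefore correspond to the moves from $X$, and Proposition~\ref{prop:induction} shows that $g$ is \Mn-concave.
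For the last assertion, use each $e_t$ in its layer and shift no other token.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $p,q\ge0$ and a subposet $W$ of height at most $\binom{p+q}{p}$, we define a sequence $\Sigma(W;p,q)$ of layers of weight $1$.
If $p=0$ or $q=0$, then $W$ is an antichain, and the sequence is empty.
Otherwise, let $W^-$ consist of those $x\in W$ for which $W\cap\dn x$ has height at most $\binom{p+q-1}{p}$.
Then $W^-$ is an ideal of $W$, and $W^+=W\setminus W^-$ has height at most $\binom{p+q-1}{p-1}$.
Define $\Sigma(W;p,q)$ as the concatenation
\[
\Sigma(W^+;p-1,q),\quad\Sigma(W^-;p,q-1),\quad\{(i,j):i\in W^+,\ j\in W^-,\ j\prec i\}.
\]
By induction, its arcs are exactly the pairs $(i,j)$ in $W$ with $j\prec i$.

We claim that a lone token is shifted at most $p$ times.
If it starts in $W^+$, it is shifted at most $p-1$ times before the last layer, and at most once in that layer.
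If it starts in $W^-$, it is shifted at most $p$ times before the last layer, and cannot use that layer.
Similarly, a lone vacancy, which travels from heads to tails, is shifted at most $q$ times.
The bound is $(q-1)+1$ if it starts in $W^-$, and $q$ if it starts in $W^+$.

Let $g$ be the gain function of $\Sigma(N;k,l)$. It is integer-valued and \Mn-concave.
No arc leaves an ideal, so $g$ vanishes on $\cI(\cP)$.
The claim gives $g(\{i\})\le k$ and $g(N-i)\le l$.
By \eqref{eq:marg}, all marginal values lie in $[-l,k]$.

It remains to prove $g(X)\ge d_\cP(X)$, by an argument familiar from monotonicity testing~\cite{FLNRRS}.
The arcs leaving $X$ form a bipartite graph; let $C$ be a minimum vertex cover of it.
K\H{o}nig's theorem and Lemma~\ref{lem:gain} give $g(X)\ge|C|$.
The ideal $\bigcup_{i\in X\setminus C}\dn i$ agrees with $X$ outside $C$, so $|C|\ge d_\cP(X)$.
\end{proof}

\subsection{Small slopes give a coloring of the Hasse diagram}
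Throughout this subsection, $g$ is an \Mn-concave function representing $\cP$.
A chain $x_0\prec\dots\prec x_m$ has {\em length} $m\ge0$.
We call it a {\em segment} if it contains every $y$ with $x_0\preccurlyeq y\preccurlyeq x_m$.
The segments of length one are the edges of the {\em Hasse diagram}.
A chain is {\em saturated} if its consecutive elements are adjacent in the Hasse diagram.
Every consecutive part of a segment is a segment; in particular, segments are saturated.

For a segment $x_0\prec\dots\prec x_m$, the set $J=\dn x_m\setminus\{x_0,\dots,x_m\}$ is an ideal. Define
\[
a(x_0,x_m)=g(J+x_m),\qquad b(x_0,x_m)=g(\dn x_m-x_0).
\]
Since $g(J)=g(\dn x_m)=0$, both $a(x_0,x_m)$ and $-b(x_0,x_m)$ are marginal values of $g$.
The numbers $a$ and $b$ are $0$ when $m=0$, and are at least $1$ when $m=1$.

\begin{lemma}\label{lem:split}
For a segment $x_0\prec\dots\prec x_m$, put $s_t=b(x_0,x_t)+a(x_t,x_m)$ for $0\le t\le m$.
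Then $s_q\le\max_{t\ne q}s_t$ whenever $0<q<m$.
\end{lemma}
\begin{proof}
With $J$ as above, put $\varphi(T)=g(J\cup\{x_t:t\in T\})$ for $T\subseteq\{0,\dots,m\}$.
This function is \Mn-concave, and it vanishes on $\emptyset$ and on each set $\{0,\dots,t\}$. We have
\[
a(x_t,x_m)=\varphi(\{0,\dots,t-1\}+m),\qquad b(x_0,x_t)=\varphi(\{1,\dots,t\}).
\]
The first identity is the definition.
For the second, let $X=\dn x_t-x_0$ and $Y=J\cup\{x_1,\dots,x_t\}$.
Then $Y=X\cup J$ and $X=Y\cap\dn x_t$.
Since $g(J)=g(\dn x_t)=0$, \eqref{eq:subadd} gives $g(X)=g(Y)$.

Put $c_t=\varphi(\{1,\dots,t-1\}+m)$ for $1\le t\le m$, so that $c_1=s_0$ and $c_m=s_m$.
For $0<t<m$, apply \eqref{eq:three} to $\varphi$, the set $T=\{1,\dots,t-1\}$ and the elements $0,t,m$.
As $\varphi(T+0)=\varphi(T+0+t)=0$, the three numbers are $c_t$, $s_t$ and $c_{t+1}$.
The inequalities $c_{t+1}\le\max\{c_t,s_t\}$ yield $c_q\le\max_{t<q}s_t$.
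The inequalities $c_t\le\max\{c_{t+1},s_t\}$ yield $c_{q+1}\le\max_{t>q}s_t$.
Finally, $s_q\le\max\{c_q,c_{q+1}\}$.
\end{proof}

\begin{lemma}\label{lem:color}
Suppose that every saturated chain of length at most $k+l$ is a segment, and that all marginal values of $g$ lie strictly between $-(l+1)$ and $k+1$.
Then the Hasse diagram of $\cP$ has a proper coloring with $\binom{k+l}{k}$ colors.
\end{lemma}
\begin{proof}
Call a segment $x_0\prec\dots\prec x_m$
\begin{align*}
&\text{a {\em cup} if}\quad a(x_0,x_m)-m\ge a(x_t,x_m)-(m-t)\quad\text{for all }0\le t\le m,\\
&\text{a {\em cap} if}\quad b(x_0,x_m)-m\ge b(x_0,x_t)-t\quad\text{for all }0\le t\le m.
\end{align*}
Every segment of length one is both a cup and a cap.
A cup has $a(x_0,x_m)\ge m$, so its length is at most $k$.
Likewise, a cap has length at most $l$.
It therefore suffices to prove the following for $0\le p\le k$ and $0\le q\le l$:
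\begin{quote}
If $W\subseteq N$ contains no cup longer than $p$ and no cap longer than $q$, then the subgraph of the Hasse diagram induced by $W$ is $\binom{p+q}{p}$-colorable.
\end{quote}
We use induction on $p+q$. If $p=0$ or $q=0$, the subgraph has no edge.
Otherwise, let $W'$ be the set of the least elements of the cups of length $p$ contained in $W$.
Then $W\setminus W'$ contains no cup longer than $p-1$.
We will show that $W'$ contains no cap of length $q$.
The induction hypothesis then colors $W$ with $\binom{p+q-1}{p-1}+\binom{p+q-1}{p}=\binom{p+q}{p}$ colors.

Suppose that $x_0\prec\dots\prec x_q$ is a cap in $W'$.
As $x_q\in W'$, there is a cup $x_q\prec\dots\prec x_m$ in $W$ with $m=p+q$.
Together they form a saturated chain of length at most $k+l$, which is a segment. Put
\[
a_t=a(x_t,x_m)-(m-t),\qquad b_t=b(x_0,x_t)-t\qquad(0\le t\le m).
\]
Let $u$ be the smallest index maximizing $a_t$.
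Then $x_u\prec\dots\prec x_m$ is a cup in $W$, so $m-u\le p$, that is, $u\ge q$.
Since $x_q\prec\dots\prec x_m$ is a cup, $a_q\ge a_u$, and hence $u=q$.
Thus $a_t\le a_q$ for all $t$, strictly so for $t<q$.

In the same way, let $v$ be the largest index maximizing $b_t$.
Then $x_0\prec\dots\prec x_v$ is a cap in $W$, so $v\le q$.
Since $x_0\prec\dots\prec x_q$ is a cap, $v=q$.
Thus $b_t\le b_q$ for all $t$, strictly so for $t>q$.

Consequently, $s_t=a_t+b_t+m$ has its unique maximum at $t=q$. This contradicts Lemma~\ref{lem:split}.
\end{proof}

\subsection{A poset that needs as many colors as its height}
The next construction is a higher-dimensional variant of the Hasse diagrams that Suk and Tomon~\cite{ST} built from point--line incidences, and the bound on independent sets follows their idea.
We use the neighborliness of the moment curve to make all short saturated chains segments.

\begin{lemma}\label{lem:poset}
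For $h\ge2$ and $r\ge1$, there is a poset of height at most $h$, with $h^{O(r^2)}$ elements, in which every saturated chain of length at most $r$ is a segment and whose Hasse diagram is not $(h-1)$-colorable.
\end{lemma}
\begin{proof}
Put $\gamma_i=(1,i,\dots,i^{2r})$ for $1\le i\le h$. Let
\[
R=(2r+1)h^{2r+2},\qquad Q=\{1,\dots,R\}^{2r+1},\qquad N=\{1,\dots,h\}\times Q.
\]
Draw a directed edge from $(i,z)$ to $(j,z+\mu\gamma_j)$ whenever both points are in $N$, $i<j$, and $\mu$ is a positive integer.
Let $x\preccurlyeq y$ mean that there is a directed path from $x$ to $y$.
This is a poset of height at most $h$ and of the stated size.

We claim that a path with $m$ edges, $1\le m\le r$, is the only path between its ends.
Let its edges add $\mu_1\gamma_{i_1},\dots,\mu_m\gamma_{i_m}$, where $i_1<\dots<i_m$.
Let any path with the same ends add $\nu_1\gamma_{j_1},\dots,\nu_{m'}\gamma_{j_{m'}}$, where $j_1<\dots<j_{m'}$.
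The two sums are equal, so
\[
\sum_{t=1}^{m}\mu_t\psi(i_t)=\sum_{t=1}^{m'}\nu_t\psi(j_t)
\]
for every polynomial $\psi$ of degree at most $2r$.
The choice $\psi(\xi)=\prod_t(\xi-i_t)^2$ shows that every $j_t$ lies in $\{i_1,\dots,i_m\}$.
The Lagrange polynomials of $i_1,\dots,i_m$ then show that each $i_t$ occurs on the right with coefficient $\mu_t$.
The two paths therefore coincide.
By the claim, the directed edges are exactly the edges of the Hasse diagram, and every saturated chain of length at most $r$ is a segment.

Let $S$ be an independent set of the Hasse diagram. Each $(j,z)\in S$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] there is no $(i,z)\in S$ with $i<j$;
\item[(b)] there is no $(j,z+\mu\gamma_j)\in S$ with $\mu$ a positive integer.
\end{enumerate}
Indeed, two such points would be adjacent.
At most $|Q|$ elements satisfy (a).
For fixed $j$, each line $z+\mathbb Z\gamma_j$ contributes at most one element satisfying (b).
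The number of these lines meeting $Q$ is at most
\[
|\{z\in Q:z+\gamma_j\notin Q\}|\le(2r+1)h^{2r}|Q|/R=|Q|/h^2.
\]
Hence $|S|\le(1+1/h)|Q|$.
Since $(h-1)(1+1/h)<h$, no $h-1$ independent sets cover $N$.
\end{proof}

Theorem~\ref{thm:main}(ii) follows from Lemma~\ref{lem:color} and Lemma~\ref{lem:poset} with $r=k+l$.
The case $k=l$ determines how well the Hamming distance can be approximated.

\begin{corollary}\label{cor:dist}
For $h\ge3$, let $L(h)=(\frac12+o(1))\log_2h$ be the least integer $L$ with $\binom{2L}{L}\ge h$.
Then $L(h)$ is the least real number $\alpha$ such that every finite poset $\cP$ of height at most $h$ admits an \Mn-concave function $g$ with $d_\cP\le g\le\alpha d_\cP$.
\end{corollary}
\begin{proof}
The function of Theorem~\ref{thm:main}(i) with $k=l=L(h)$ vanishes on ideals, and changes by at most $L(h)$ when an element is added or removed. Hence it is at most $L(h)d_\cP$.
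Conversely, if $d_\cP\le g\le\alpha d_\cP$, then $g$ represents $\cP$, and $g(\{i\}),g(N-i)\le\alpha$.
By \eqref{eq:marg}, its marginal values lie in $[-\alpha,\alpha]$.
Theorem~\ref{thm:main}(ii) with $k=l=L(h)-1$ gives $\alpha\ge L(h)$.
\end{proof}

\section{The near-minimizers of a submodular function}\label{sec:approx}
We now replace $d_\cP$ by an arbitrary nonnegative submodular function.

\begin{theorem}\label{thm:approx}
For every nonnegative submodular $f\colon2^N\to\mathbb R$, there is an \Mn-concave $g\colon2^N\to\mathbb R$ with
\[
f\le g\le224\,(n+2)\lceil\log_2(n+2)\rceil\,f.
\]
If the zeros of $f$ are the ideals of a poset of height at most $h$, where $h\ge2$, then the factor can be taken to be $224\,n\lceil\log_2h\rceil$.
\end{theorem}

Applied to $f-\min f$, the theorem gives an \Mn-concave function with the same minimizers as $f$ that also preserves the excess of every set over the minimum, up to the stated factor.
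By Proposition~\ref{prop:star}, the optimal factor is $\Theta(n)$ for each fixed $h\ge2$.

We may assume that $f$ is not identically zero.
At the cost of two extra elements, we may also assume $f(\emptyset)=f(N)=0$ (see Appendix); in the second assertion this already holds.

\subsection{Arcs obtained from penalized minimization}
For $\theta>0$ and $X\subseteq N$, define
\begin{align*}
D^+_\theta(X)&=\text{the smallest minimizer of }f(Z)+\theta|Z\setminus X|\text{ over }Z\supseteq X,\\
D^-_\theta(X)&=\text{the largest minimizer of }f(Z)+\theta|X\setminus Z|\text{ over }Z\subseteq X.
\end{align*}
These exist because the minimizers are closed under union and intersection.
The sets $D^+_\theta(\{i\})$ form the principal structure of $f+\theta|\cdot|$ in the sense of Fujishige~\cite{Fujishige}.
Define two sets of arcs by
\[
E^+_\theta=\{(i,j):i\ne j,\ j\in D^+_\theta(\{i\})\},\qquad
E^-_\theta=\{(i,j):i\ne j,\ i\notin D^-_\theta(N-j)\}.
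\]
Fix $\theta_0>\max f$, so that $E^+_{\theta_0}=E^-_{\theta_0}=\emptyset$.
Put $\theta_t=2^{-t}\theta_0$, and choose $T\ge1$ such that $n\theta_T$ is less than every positive value of $f$.

\begin{lemma}\label{lem:D}
For every $X\subseteq N$, every $\theta>0$ and either sign,
\begin{enumerate}
\item[(i)] no arc of $E^\pm_\theta$ leaves $D^\pm_\theta(X)$;
\item[(ii)] $f(D^\pm_\theta(X))\le n\theta$;
\item[(iii)] $\sum_{t=1}^T\theta_t|X\triangle D^\pm_{\theta_t}(X)|\le2f(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Replacing $f(Z)$ by $f(N\setminus Z)$, complementing sets and reversing arcs interchanges the signs. So we treat the sign $+$.

(i) Let $Z=D^+_\theta(X)$, $i\in Z$ and $D=D^+_\theta(\{i\})$.
The function $f_\theta=f+\theta|\cdot|$ is submodular, and $f_\theta(D\cup Z)\ge f_\theta(Z)$.
Hence $f_\theta(D\cap Z)\le f_\theta(D)$.
As $i\in D\cap Z$, the minimality of $D$ gives $D\subseteq Z$.

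(ii) Compare the minimizer with $N$.

(iii) Let $\varphi(\theta)\in[0,f(X)]$ be the minimum value in the definition of $D^+_\theta(X)$.
Using $D^+_\theta(X)$ as a candidate for $\theta/2$, we get
$\frac\theta2|D^+_\theta(X)\setminus X|\le\varphi(\theta)-\varphi(\theta/2)$.
Sum this over $\theta=\theta_1,\dots,\theta_T$.
\end{proof}

\subsection{The gain function of the arcs}
Color $N$ with $h\ge2$ colors so that the ends of every arc of every $E^\pm_\theta$ have different colors.
We can always take $h=n$.
If the zeros of $f$ are $\cI(\cP)$, then \eqref{eq:subadd} and the extremal choice of the minimizers give
\[
D^+_\theta(\{i\})\subseteq\dn i,\qquad D^-_\theta(N-j)\supseteq\{i:j\not\preccurlyeq i\}.
\]
In that case every arc $(i,j)$ has $j\prec i$, and we can color $i$ by the height of $\dn i$.

Write the colors with $\lceil\log_2h\rceil$ binary digits.
For each digit and each $e\in\{0,1\}$, the arcs of $E^\pm_\theta$ whose tail has that digit equal to $e$ and whose head has it equal to $1-e$ form a layer, to which we give weight $\theta$.
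These $K=2\lceil\log_2h\rceil$ layers cover $E^\pm_\theta$. Arranged in any order, they form the {\em phase} of $E^\pm_\theta$.
Let $g$ be the gain function of the phases of
\[
E^+_{\theta_1},\ E^-_{\theta_1},\ E^+_{\theta_2},\ E^-_{\theta_2},\ \dots,\ E^+_{\theta_T},\ E^-_{\theta_T},
\]
in this order. It is \Mn-concave by Lemma~\ref{lem:gain}.

\begin{lemma}\label{lem:upper}
For every $X$, $g(X)\le28Kf(X)$.
\end{lemma}
\begin{proof}
If the $s$th phase is that of $E^\pm_\theta$, put $\omega_s=\theta$, $Z_s=D^\pm_\theta(X)$ and $c_s=|X\triangle Z_s|$.
By Lemma~\ref{lem:D}, no arc of this phase leaves $Z_s$, and $\sum_s\omega_sc_s\le4f(X)$.

Consider any sequence of moves from $Y_0=X$, and let $Y_s$ be the occupied set after phase $s$.
Suppose that a move in phase $s$ uses an arc $(i,j)$ from the current set $Y$.
Since $i\notin Z_s$ or $j\in Z_s$, the arc has an end in $Y\triangle Z_s$, and using it does not increase $|Y\triangle Z_s|$.
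Hence the phase gains at most $K\omega_s|Y_{s-1}\triangle Z_s|$, and
\[
|Y_s\triangle X|\le|Y_{s-1}\triangle Z_s|+c_s\le|Y_{s-1}\triangle X|+2c_s.
\]
It follows that $|Y_{s-1}\triangle Z_s|\le c_s+2\sum_{u<s}c_u$.
Since $\sum_{u>s}\omega_u\le3\omega_s$, the total gain is at most
\[
K\sum_sc_s\Bigl(\omega_s+2\sum_{u>s}\omega_u\Bigr)\le7K\sum_s\omega_sc_s\le28Kf(X).\qedhere
\]
\end{proof}

As in~\cite{DDSSS}, we bound $f(X)$ by assembling $X$ from sets of small value through unions and intersections. Here one set per element is enough.

\begin{lemma}\label{lem:lower}
For every $X$, $f(X)\le4n\,g(X)$.
\end{lemma}
\begin{proof}
Build a set $M$ of pairwise disjoint arcs leaving $X$ as follows.
At stage $t=1,\dots,T$, add arcs of $E^+_{\theta_t}\cup E^-_{\theta_t}$ until no more can be added.
If $v$ is an end of an arc added at stage $t$, put $\pi(v)=\theta_t$ and $\sigma(v)=\theta_{t-1}$.
If $v$ is not covered by $M$, put $\pi(v)=0$ and $\sigma(v)=\theta_T$.
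Lemma~\ref{lem:gain} gives $\sum_v\pi(v)\le2g(X)$.
Maximality at each stage, together with $E^\pm_{\theta_0}=\emptyset$, gives:
\begin{quote}
$(*)$ If an arc of $E^+_{\sigma(v)}\cup E^-_{\sigma(v)}$ leaves $X$ and has ends $v$ and $u$, then $\pi(u)\ge\sigma(v)>\pi(v)$.
\end{quote}
Put $B_v=D^+_{\sigma(v)}(\{v\})$ for $v\in X$, and $B_v=D^-_{\sigma(v)}(N-v)$ for $v\notin X$.
Then $f(B_v)\le2n\pi(v)$.
For covered $v$ this is Lemma~\ref{lem:D}(ii). For uncovered $v$, that lemma and the choice of $T$ give $f(B_v)=0$.

List $N$ as $v_1,\dots,v_n$ in nondecreasing order of $\pi$. Starting from $X_0=\emptyset$, define
\[
X_j=\begin{cases}X_{j-1}\cup B_{v_j}&\text{if }v_j\in X,\\ X_{j-1}\cap B_{v_j}&\text{if }v_j\notin X.\end{cases}
\]
In the first case, $B_{v_j}$ contains $v_j$ and, by $(*)$, no earlier element outside $X$.
In the second case, $B_{v_j}$ omits $v_j$ and, by $(*)$, contains every earlier element of $X$.
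By induction, $X_j$ agrees with $X$ on $\{v_1,\dots,v_j\}$.
Thus $X_n=X$, and \eqref{eq:subadd} yields $f(X)\le\sum_vf(B_v)\le2n\sum_v\pi(v)\le4n\,g(X)$.
\end{proof}

By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the \Mn-concave function $4ng$ lies between $f$ and $112nKf$. This proves Theorem~\ref{thm:approx}.

\section{Concluding Remarks}
We have determined the slopes needed to represent all posets of a given height, and shown that \Mn-concave functions follow every nonnegative submodular function within a near-linear factor.
Two gaps remain.
First, in terms of the number $n$ of elements, Theorem~\ref{thm:main} with $k=l$ places the worst-case Lipschitz constant between $\Omega((\log n)^{1/3})$ and $(\frac12+o(1))\log_2n$, and we do not know its order.
Second, we do not know whether the logarithm in Theorem~\ref{thm:approx} is needed.

Our results concern functions on the ground set $N$ itself, as in Theorem~\ref{thm:FK}, and this matters for the lower bound.
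Let $\rho$ be the rank function of the transversal matroid on $N\times\{1,2\}$ in which each copy of $i$ may be matched to any $j\preccurlyeq i$.
Then $2\rho(X)-|X|$ is \Mn-concave, has marginal values $\pm1$, and is minimized exactly by the sets $I\times\{1,2\}$ with $I\in\cI(\cP)$.
It would be interesting to know how the slope decreases as the number of elements grows from $n$ to $2n$.

\appendix
\section{Reduction to the case $f(\emptyset)=f(N)=0$}
Let $f$ be nonnegative and submodular.
For $y\in\mathbb R^N$, write $y(X)=\sum_{i\in X}y_i$.
By Edmonds' min--max theorem~\cite{Edmonds}, there is a $y$ such that $y(X)\le f(X)-f(\emptyset)$ for all $X$, with equality for $X=N$, and $\sum_i\min\{y_i,0\}=\min f-f(\emptyset)$.

Add two elements $s,t$. Let $\kappa(Z)$ be the total capacity of the arcs leaving $Z\subseteq N+s+t$, where $(i,t)$ has capacity $\max\{y_i,0\}$, $(s,i)$ has capacity $\max\{-y_i,0\}$, and $(s,t)$ has capacity $\min f$.
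Then $\kappa(X+s)=y(X)+f(\emptyset)$ for $X\subseteq N$. The function
\[
F(Z)=\bigl(f(Z\cap N)-f(\emptyset)-y(Z\cap N)\bigr)+\kappa(Z)
\]
is nonnegative and submodular. It vanishes on $\emptyset$ and on $N+s+t$, and $F(X+s)=f(X)$ for $X\subseteq N$.
If $G$ is \Mn-concave and $F\le G\le\alpha F$, then $g(X)=G(X+s)$ is \Mn-concave by the definition, and $f\le g\le\alpha f$.

\end{document}
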